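# Order Bounds for Robust Aperiodic Sampled-Data Washout Control under Structured Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states a linear time-invariant sampled-data controller needs to stabilize the unknown unforced equilibrium of an uncertain affine plant. A recent design for one norm-bounded uncertainty block uses one state per input. We show that, with two independent blocks, the order admits no bound in terms of the plant dimensions. For a planar plant with both matrices within distance $\rho<1$ of the identity, $N$ states suffice under fast sampling if $\rho<\cos\frac{\pi}{2N}$. They do not suffice if $\rho>\cos\frac{\pi}{2N+1}$ and the shortest sampling interval is small enough. Up to a bounded number of states, this is the worst case among two-input, two-block families that have nonsingular state matrices and a common stabilizing static gain. We also construct a polytope of planar plants with the latter two properties for which no order suffices.

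## 1. Introduction

### 1.1 Motivation and Background

A washout controller stabilizes an operating point without knowing where it is, and its output vanishes in steady state. The delayed feedback of Pyragas (1992) is an early scheme of this kind. Washout filters and their generalizations are studied in Hassouneh et al. (2004), and reduced-order designs in Takimoto and Yamamoto (2007).

Giorgetti et al. (2025) extend washout control to uncertain affine plants under aperiodic sampling. They characterize the admissible controllers and give a sum-of-squares design with as many states as inputs. Their state and input matrices are perturbed by one common norm-bounded block, and they remark that other uncertainty models can be used. This raises the question of how far such an extension can go.

Related limitations are known in other problems. Morari (1985) gives steady-state obstructions to robust integral control, and Simpson-Porco (2021) gives sufficient conditions for robust low-gain designs. Smith and Sondergeld (1986) show that the order of a *stable* stabilizing controller cannot be bounded in terms of the plant order. Recent examples of families that no linear dynamic state feedback stabilizes appear in Shakouri et al. (2026) and Zeng et al. (2026).

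Our examples are convex, and a static gain stabilizes them when the equilibrium is known. Their difficulty is caused entirely by the unknown equilibrium. We are not aware of earlier lower bounds on the order of washout controllers that diverge in fixed plant dimension.

### 1.2 Contributions

We keep the controller class and sampling model of Giorgetti et al. (2025), allow any controller order, and change only the uncertainty set. Our main example is

$$
\mathcal B_\rho:=\{(I+\rho\Delta_1,\ I+\rho\Delta_2):\ \Delta_i\in\mathbb R^{2\times2},\ \|\Delta_i\|\le1\},\qquad 0<\rho<1, \tag{1}
$$

a family of pairs $(A,B)$. Sampling intervals range over a window $[T_1,T_2]$.

- **Lower bound.** For $T_2$ and $T_1/T_2$ small enough, we determine the least order for $\mathcal B_\rho$ to within one state. It equals $N\ge 2$ when $\cos\frac{\pi}{2N-1}<\rho<\cos\frac{\pi}{2N}$. It also diverges as $\rho\to1$, uniformly over windows with $T_1\le1$, including periodic sampling (Theorem 1 and Proposition 3).
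- **Matching upper bound.** Every two-block family with nonsingular state matrices and a common stabilizing static gain admits a washout controller on the same window. With two inputs, the fraction of the uncertainty radius that $N$ states can always handle is $1-\pi^2/(8N^2)+O(N^{-3})$ (Theorem 3 and Corollary 1).
- **Impossibility.** For polytopes, the same two hypotheses do not guarantee a controller of any order (Theorem 2).

Section 2 states the problem. Section 3 proves the negative results and Section 4 the positive ones. Section 5 works out an instance.

### 1.3 Notation

The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $\operatorname{He}(M):=M+M^\top$. We set $J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $a\in\mathbb C$ then has the matrix $[a]:=(\operatorname{Re}a)I+(\operatorname{Im}a)J$. Discs are closed.

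### 1.4 Preliminaries on quadratic forms

We use the following form of the S-lemma.

**Fact 1** (Yuan, 1990). If two real quadratic forms satisfy $\max\{f_1(w),f_2(w)\}\ge0$ for all $w$, then some convex combination of them is positive semidefinite.

If the maximum is positive for all $w\neq0$, we can apply Fact 1 to $f_i-\varepsilon|w|^2$ and perturb the weights. Hence $f_1+r^2f_2$ is positive definite for some $r>0$.

## 2. Problem Statement

### 2.1 Problem setting

The plant is
$$
\dot x=Ax+Bu+d,\qquad x\in\mathbb R^{n_p},\ u\in\mathbb R^{n_u},
$$
where $d$ and $(A,B)\in\mathcal P$ are constant and unknown. The controller, of order $n_c=\dim\xi$, is
$$
\xi_{k+1}=L\xi_k+Gx(t_k),\qquad u(t)=u_k:=K\xi_k+Rx(t_k),\quad t\in[t_k,t_{k+1}). \tag{2}
$$

**Assumption 1.** The intervals $h_k:=t_{k+1}-t_k$ are arbitrary in a window $[T_1,T_2]$, with $0<T_1\le T_2$.

**Assumption 2.** The set $\mathcal P$ is compact, and $A$ is nonsingular for all $(A,B)\in\mathcal P$.

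### 2.2 Sampled modeling

With $x_k:=x(t_k)$ and $\Gamma_h:=\int_0^he^{At}dt$, one has
$$
x_{k+1}=x_k+\Gamma_{h_k}(Ax_k+Bu_k+d). \tag{3}
$$

**Problem 1.** Find $(L,G,K,R)$ such that, for all $(A,B)\in\mathcal P$ and all $d$, system (2)–(3) has an equilibrium $(-A^{-1}d,\bar\xi)$ with $u=0$ that is globally exponentially stable, uniformly in the sampling sequence.

Giorgetti et al. (2025) instead ask for exponential stability of a compact set in a hybrid model. Our results hold in both formulations. The negative results use only that $x_k\to-A^{-1}d$ and $u_k\to0$ for constant $h_k$. The positive ones carry over because the error dynamics between samples are linear and $T_1\le h_k\le T_2$.

We say that a gain $\Phi$ *stabilizes* $\mathcal P$ on a window if (3), with $d=0$ and $u_k=\Phi x_k$, is exponentially stable uniformly in the plant and the sampling sequence. This forces $A+B\Phi$ to be nonsingular.

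**Fact 2.** If $\operatorname{He}(A+B\Phi)\prec0$ on $\mathcal P$, then $\Phi$ stabilizes $\mathcal P$ on every window with $T_2$ small enough.

Indeed, $\|I+\Gamma_h(A+B\Phi)\|\le1-ch+O(h^2)$ uniformly on $\mathcal P$, for some $c>0$. Fact 2 applies to $\mathcal B_\rho$ with $\Phi=-kI$ whenever $k>\frac{1+\rho}{1-\rho}$.

## 3. Main Results

We start with two ancillary results, proved in the appendix. For controller (2), let
$$
\delta(s):=\det(sI+I-L),\qquad C(s):=R+K(sI+I-L)^{-1}G .
$$

**Lemma 1.** Suppose that (2) solves Problem 1, and remove the unobservable part of $(L,K)$. Then $\delta(0)\ne0$ and $C(0)=0$. Moreover, for all $(A,B)\in\mathcal P$ and $h\in[T_1,T_2]$,
$$
\chi(s):=\delta(s)\det\big(sI-\Gamma_h(A+BC(s))\big)
$$
is a polynomial with positive coefficients.

The identity $C(0)=0$ is the known washout condition; see Giorgetti et al. (2025, Proposition 1). The second result concerns the ellipse
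$$
\mathcal E_\rho:=\{\zeta\in\mathbb C:\ |\zeta-1|+|\zeta+1|\le2/\rho\}.
$$

**Lemma 2.** Let $\rho=\cos\alpha$ with $0<\alpha<\pi/2$, and let $\vartheta(t):=\arcsin(\rho t)$.

(a) If $[p,q]$ is the projection on the real axis of a disc contained in $\mathcal E_\rho$, then $\vartheta(q)-\vartheta(p)\le2\alpha$.

(b) If $-1/\rho<p\le q<1/\rho$ and $\vartheta(q)-\vartheta(p)<2\alpha$, then the disc with diameter $[p,q]$ lies in the interior of $\mathcal E_\rho$.

The lower bound rests on showing that a controller of order $N$ produces $N-1$ discs that stretch across most of this ellipse.

Take a controller as in Lemma 1 for $\mathcal B_\rho$, of order at most $N$. The family contains $([a],[b])$ for all $(a,b)$ in
$$
\mathcal D_\rho:=\{(a,b)\in\mathbb C^2:\ |a-1|\le\rho,\ |b-1|\le\rho\}.
$$
For real $s$ and $v=(a,b)\in\mathbb C^2$, define
$$
H(s;v):=\det\begin{bmatrix}[a]+[b]R&[b]K\\-G&sI+I-L\end{bmatrix}=\sum_{j=0}^Ns^jH_j(v).
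$$
When $\delta(s)\neq0$, write the real matrix $C(s)$ as the map $x\mapsto c_1x+c_2\bar x$ of $\mathbb C$. A Schur complement gives
$$
H(s;a,b)=\delta(s)\big(|a+bc_1|^2-|bc_2|^2\big).
$$
Hence the $H_j$ are Hermitian forms, and $H_0=\delta(0)|a|^2$. Moreover, $H(s;\cdot)$ *always vanishes at some nonzero vector*: at $(c_2-c_1,1)$ if $\delta(s)\ne0$, and at $(1,0)$ otherwise.

Let $\kappa_h(a):=a/(e^{ah}-1)$. For $A=[a]$ one has $\Gamma_h^{-1}=[\kappa_h(a)]$. Therefore, for $(a,b)\in\mathcal D_\rho$ and $h\in[T_1,T_2]$,
$$
H\big(s;\,a-s\kappa_h(a),\,b\big)=|\kappa_h(a)|^2\chi(s). \tag{4}
$$
By Lemma 1, this polynomial has no negative coefficient and is positive for $s\ge0$. In particular, $\delta(0)>0$.

Finally, set $v(\zeta):=(\zeta+1,\zeta-1)$. Every $(a,b)$ with $a\ne b$ is a complex multiple of some $v(\zeta)$.

**Proposition 1.** Fix $N\ge1$ and $\zeta_*>-1$. Consider a sequence of radii $\rho\in(\frac12,1)$ with limit $\hat\rho>\frac12$, together with windows and controllers of order at most $N$ as above. Suppose that $h\in[T_1,T_2]$ and $\sigma>0$ can be chosen along the sequence so that:

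(a) $\sigma\max_{|a-1|\le\rho}|\kappa_h(a)|\to0$;

(b) eventually, $H(\sigma;v(\zeta))>0$ for all $\zeta$ with $\operatorname{Re}\zeta\le\zeta_*$.

Then $(-1,\zeta_*)$ is covered by the real projections of $N-1$ sets, each of which is a disc contained in $\mathcal E_{\hat\rho}$ or has at most one point.

**Proof.** *Step 1: construction of the sets.* Define
$$
S_j:=\sum_{l=0}^j\sigma^lH_l,
$$
with $H_j=S_j=0$ for $j<0$. For a Hermitian form $S$, let $\|S\|:=\max_{\mathcal D_\rho}|S|$. These norms are uniformly equivalent along the sequence. Put $m_j:=\max_{0\le l\le j}\|S_l\|$, which is positive.

Let $e:=(1,0)$, and let $H_l\langle\cdot,\cdot\rangle$ be the sesquilinear form of $H_l$, linear in its first argument. The coefficient of $s^l$ in (4) gives, for $v=(a,b)\in\mathcal D_\rho$,
$$
H_l(v)-2\operatorname{Re}\big(\kappa_h(a)H_{l-1}\langle e,v\rangle\big)+|\kappa_h(a)|^2H_{l-2}(e)\ge0 .
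$$
Multiply by $\sigma^l$ and sum over $i<l\le j$. The last two terms become differences of partial sums, multiplied by $\sigma\kappa_h(a)$ and $|\sigma\kappa_h(a)|^2$. By (a),
$$
S_j-S_i\ge-o(1)\,m_j\quad\text{on }\mathcal D_\rho,\qquad -1\le i\le j\le N.
$$
Thus $-o(1)m_j\le S_i\le S_j+o(1)m_j$ on $\mathcal D_\rho$ for all $i\le j$, which yields $\|S_j\|/m_j\to1$. Along a subsequence, each $S_j/\|S_j\|$ therefore converges to a nonzero form $\hat S_j$ that is nonnegative on $\mathcal D_{\hat\rho}$.

Let $\zeta\notin\mathcal E_{\hat\rho}$. Then $\rho'(|1-\zeta|+|1+\zeta|)\ge2$ for some $\rho'<\hat\rho$. Hence the equation $(1-\zeta)a+(1+\zeta)b=0$ has a solution in $\mathcal D_{\rho'}$. This solution is a nonzero multiple of $v(\zeta)$, so $\hat S_j(v(\zeta))\ge0$.

The function $\hat S_j(v(\zeta))$ is not identically zero and has the form $\beta_2|\zeta|^2+\operatorname{Re}(\beta_1\zeta)+\beta_0$. Consequently,
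$$
\mathcal Z_j:=\{\zeta:\ \hat S_j(v(\zeta))\le0\}
$$
is a disc contained in $\mathcal E_{\hat\rho}$ or has at most one point.

*Step 2: a path across the ellipse.* Use (4) with $a=1$. By (a), homogeneity, and $\hat\rho>\frac12$, eventually
$$
H(s;1,w)>0\qquad\text{for all } s\in[0,\sigma],\ |w-1|\le\tfrac12 .
$$
In particular, $H(s;v(\zeta))>0$ when $|\zeta+1|\ge4$. Also, the coefficient of $|\zeta|^2$ in $H(s;v(\zeta))$ is $H(s;1,1)>0$. This function of $\zeta$ thus has a unique minimizer $\zeta(s)$, which is continuous in $s$.

The form $H(s;\cdot)$ vanishes at a nonzero vector, which cannot be a multiple of $(1,1)$. Therefore
$$
H\big(s;v(\zeta(s))\big)\le0,\qquad|\zeta(s)+1|<4 .
$$
We have $\zeta(0)=-1$, and (b) gives $\operatorname{Re}\zeta(\sigma)>\zeta_*$.

*Step 3: covering.* Fix $t\in(-1,\zeta_*)$. By Step 2, $\operatorname{Re}\zeta(y\sigma)=t$ for some $y\in(0,1)$. Summation by parts gives
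$$
H(y\sigma;\cdot)=\sum_{j=0}^{N-1}(y^j-y^{j+1})S_j+y^NS_N ,
$$
where all weights are positive. At $v(\zeta(y\sigma))$ the left side is nonpositive, whereas $S_0$ and $S_N=H(\sigma;\cdot)$ are positive. Hence some $S_j$ with $1\le j\le N-1$ is negative there.

Pass to a further subsequence on which $j$ is constant and $\zeta(y\sigma)$ converges. The limit lies in $\mathcal Z_j$ and has real part $t$. ∎

We can now state the lower bound.

**Theorem 1.** Let $N\ge1$ and $\mathcal P=\mathcal B_\rho$.

(i) If $\rho>\cos\frac{\pi}{2N+1}$, there is $\eta=\eta(N,\rho)>0$ such that no controller of order at most $N$ solves Problem 1 on any window with $T_1\le\eta\min\{1,T_2\}$.

(ii) There is $\bar\rho=\bar\rho(N)<1$ such that, if $\rho>\bar\rho$, no controller of order at most $N$ solves Problem 1 on any window with $T_1\le1$.

**Proof.** *Proof of (i).* Write $\rho=\cos\alpha$, so that $\alpha<\frac{\pi}{2N+1}\le\frac\pi3$. Suppose that controllers exist along a sequence of windows with $T_1\to0$ and $T_1/T_2\to0$. Choose
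$$
h=T_2,\qquad\sigma=e^{T_1}-1,\qquad\zeta_*=\frac{\cos2\alpha}{\rho}=2\rho-\frac1\rho\in(-1,\,2\rho-1).
$$
Condition (a) of Proposition 1 holds because $|\kappa_h(a)|\le|a|/(T_2\operatorname{Re}a)$.

To check (b), use (4) with the interval $T_1$. The holomorphic map $a\mapsto a-\sigma\kappa_{T_1}(a)$ converges to $a-1$ uniformly on $|a-1|\le\rho$. By Rouché's theorem, for each fixed $\rho'<\rho$ its image eventually contains the disc of radius $\rho'$ about $0$. Taking $b=1-\rho$ and using homogeneity,
$$
H(\sigma;v(\zeta))>0\quad\text{whenever}\quad|\zeta+1|\le q|\zeta-1|,\qquad q:=\frac{\rho'}{1-\rho}.
$$
For $q>1$, this region contains the half-plane $\operatorname{Re}\zeta\le\frac{q-1}{q+1}$. The last fraction tends to $2\rho-1>\zeta_*$ as $\rho'\to\rho$, so (b) holds.

Proposition 1 and Lemma 2(a) now give
$$
\pi-3\alpha=\vartheta(\zeta_*)-\vartheta(-1)\le2(N-1)\alpha ,
$$
which contradicts $\alpha<\frac{\pi}{2N+1}$.

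*Proof of (ii).* Suppose that controllers exist along a sequence with $\rho\to1$ and $T_1\le1$. Let $a_0:=\sqrt{1-\rho}$ and choose
$$
h=T_1,\qquad\sigma=e^{a_0h}-1,\qquad\zeta_*=0 .
$$
Condition (a) holds because $\sigma/h\to0$ and $h\kappa_h(a)$ is bounded for $|ah|\le2$.

The disc $|a-a_0|\le a_0/2$ eventually lies in $|a-1|\le\rho$, and on it $\sigma\kappa_h(a)=a_0(1+o(1))$ uniformly. By Rouché's theorem, its image under $a\mapsto a-\sigma\kappa_h(a)$ eventually contains the disc of radius $a_0/4$ about $0$. Taking $b=a_0^2$ in (4) shows that $H(\sigma;v(\zeta))>0$ whenever $4a_0|\zeta+1|\le|\zeta-1|$. This gives (b).

Since $\mathcal E_1=[-1,1]$ contains no disc of positive radius, Proposition 1 covers $(-1,0)$ by finitely many points. This is impossible. ∎

**Remark 1.** Theorem 1 assumes no Lyapunov certificate, and it imposes neither stability nor symmetry on the controller. A sharper analysis therefore cannot remove the limitation. In particular, with $n_c=n_u=2$, no radius above $\cos\frac\pi5$ can be handled once $T_1$ is small enough.

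Next we show that polytopic uncertainty can rule out every order. Let $\varepsilon=1/50$, and let $\mathcal Q$ be the convex hull of the eight pairs
$$
(\varepsilon I+\Pi,\ I\pm2J),\qquad\Pi\in\left\{\begin{bmatrix}0&\pm1\\0&1\end{bmatrix},\begin{bmatrix}1&0\\\pm1&0\end{bmatrix}\right\},
$$
where the signs are independent.

**Theorem 2.** The polytope $\mathcal Q$ satisfies Assumption 2, and the gain $-2I$ stabilizes it on every window with $T_2$ small enough. However, Problem 1 for $\mathcal Q$ has no solution of any order on any window.

**Proof.** Every state matrix in $\mathcal Q$ is strictly diagonally dominant by columns, hence nonsingular. Since $\|A\|<2$ and $\operatorname{He}(B)=2I$, Fact 2 applies to $-2I$.

Suppose that a controller as in Lemma 1 exists. Fix $h\in[T_1,T_2]$ and let $\sigma:=e^{\varepsilon h}-1$. Each $\Pi$ is idempotent, and $\kappa_h$ is positive and decreasing on $(0,\infty)$. So at each vertex $\det\Gamma_h>0$, and for $s\in[0,\sigma]$ we have $A-s\Gamma_h^{-1}=pI+q\Pi$ with
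$$
p=\varepsilon-s\kappa_h(\varepsilon)\in[0,\varepsilon],\qquad q=1+s\big(\kappa_h(\varepsilon)-\kappa_h(1+\varepsilon)\big)\ge1 .
$$
From $\chi(0)>0$ we get $\delta(0)>0$. As long as $\delta(s)>0$, Lemma 1 gives at every vertex
$$
\det(X+q\Pi)>0,\qquad X:=pI+BC(s).
$$

Let $n(s)$ be the larger of the norms of the two columns of $C(s)$. Swapping coordinates preserves the vertex set, so at a given $s$ we may assume that the first column $(c_1,c_2)$ attains it. At the four vertices whose $\Pi$ has zero first column,
$$
\det(X+q\Pi)=\det X+q(p+\ell),
$$
where $\ell$ takes the four values $-c_1\pm3c_2$ and $3c_1\pm c_2$. One of these is at most $-n$. Both columns of $X$ have norm at most $p+\sqrt5\,n$. Therefore
$$
0<(p+\sqrt5\,n)^2+q(p-n). \tag{5}
$$

At $n=1/10$, the right side of (5) is less than $1/16-2/25<0$. Since $n(0)=0$, it follows that $n(s)<1/10$ up to the first zero of $\delta$ in $[0,\sigma]$, if there is one. At such a zero, boundedness of $C$ from the left would force $\chi$ to vanish, which Lemma 1 excludes.

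Hence (5) holds at $s=\sigma$, with $n<1/10$ and $p=0$. It then gives $0<5n^2-qn\le0$, a contradiction. ∎

## 4. Controller Design

We now show that Theorem 1(i) is nearly optimal. The first result turns a sequence of static gains into a bank of scalar washout filters. Its proof adapts the successive time scales of Fisher and Fuller (1958) and the low-gain argument of Davison (1976). It applies under aperiodic sampling because the equilibria of (3) do not depend on $h_k$.

**Proposition 2.** Let $\mathcal P$ be compact and connected. Suppose that gains $0=\Phi_0,\Phi_1,\dots,\Phi_N$ satisfy:

- $\Phi_j-\Phi_{j-1}=p_jq_j^\top$ for some vectors $p_j,q_j$;
- each $A+B\Phi_j$ is nonsingular on $\mathcal P$;
- $\Phi_N$ stabilizes $\mathcal P$ on $[T_1,T_2]$.

Then, for suitable real $\epsilon_1,\dots,\epsilon_N$, Problem 1 is solved on this window by
$$
\xi_j^+=\xi_j+\epsilon_j(q_j^\top x-\xi_j),\qquad u=\sum_{j=1}^Np_j(q_j^\top x-\xi_j). \tag{6}
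$$
Here $\xi_j$ is the $j$th controller state, and $+$ denotes the next sample.

**Proof.** The point $x=-A^{-1}d$, $\xi_j=q_j^\top x$ is an equilibrium with $u=0$, so we may take $d=0$. Let $\Sigma_j$ be the closed loop with $\xi_1,\dots,\xi_j$ frozen at zero. By assumption, $\Sigma_N$ is uniformly exponentially stable. We show that this property passes from $\Sigma_j$ to $\Sigma_{j-1}$ for a suitable $\epsilon_j$.

If $\xi_j$ is frozen at an arbitrary value, the state $(x,\xi_{j+1},\dots,\xi_N)$ has the equilibrium
$$
x=(A+B\Phi_j)^{-1}Bp_j\xi_j,\qquad\xi_i=q_i^\top x\quad(i>j),
$$
for every sampling sequence. There, $q_j^\top x-\xi_j=-\mu\xi_j$ with
$$
\mu=\frac{\det(A+B\Phi_{j-1})}{\det(A+B\Phi_j)} .
$$
On $\mathcal P$, the number $\mu$ has constant sign and is bounded away from zero. Give $\epsilon_j=\epsilon$ this sign.

Let $e$ be the deviation from the above equilibrium. For a suitable $\lambda<1$, define $|e|_*:=\sup\lambda^{-k}|e_k|$, where the supremum is over $k\ge0$ and all trajectories of $\Sigma_j$ from $e$ for the given plant. This norm is equivalent to the Euclidean norm uniformly on $\mathcal P$, and $\Sigma_j$ contracts it by $\lambda$. In $\Sigma_{j-1}$, for a uniform constant $c$ and small $|\epsilon|$,
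$$
|\xi_j^+|\le(1-\epsilon\mu)|\xi_j|+c|\epsilon||e|_*,\qquad|e^+|_*\le\lambda|e|_*+c|\epsilon|(|e|_*+|\xi_j|).
$$
Hence $|\xi_j|+|\epsilon|^{1/2}|e|_*$ contracts uniformly when $|\epsilon|$ is small enough. By induction, $\Sigma_0$ is uniformly exponentially stable. ∎

**Remark 2.** If $n_u=1$, every gain has rank at most one. One state then suffices for any connected family that satisfies Assumption 2 and has a stabilizing gain. The examples of Section 3 thus have the fewest possible inputs.

**Proposition 3.** Let $N\ge2$ and $\rho<\cos\frac\pi{2N}$. There is $\bar T>0$ such that, on every window with $T_2\le\bar T$, Problem 1 for $\mathcal B_\rho$ has a solution of order $N$.

**Proof.** With $\rho=\cos\alpha$, we have $\vartheta(1)-\vartheta(-1)=\pi-2\alpha<2(N-1)\alpha$. So there are points
$$
-1=\zeta_0<\dots<\zeta_{N-2}<1<\zeta_{N-1}<1/\rho,\qquad\vartheta(\zeta_j)-\vartheta(\zeta_{j-1})<2\alpha .
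$$
Set $k_j:=(1+\zeta_j)/(1-\zeta_j)$. Starting from $\Phi_0=0$, overwrite the two diagonal entries alternately with $k_1,k_2,\dots,k_{N-1},k_{N-1}$. These $N$ rank-one steps end at $\Phi_N=k_{N-1}I$. Since $-k_{N-1}>\frac{1+\rho}{1-\rho}$, Fact 2 applies to $\Phi_N$.

Each $\Phi_j$ equals $(I+Z)(I-Z)^{-1}$, where $Z$ is diagonal and its entries $p\le q$ are equal or consecutive points of the list. Given a real unit vector $x$, choose $\zeta$ with $\operatorname{Re}\zeta=x^\top Zx$ and $|\zeta|=|Zx|$. Then $|(I\pm Z)x|=|1\pm\zeta|$. Since $(Z-pI)(Z-qI)=0$, the point $\zeta$ lies on the circle with diameter $[p,q]$. By Lemma 2(b),
$$
|(A+B\Phi_j)(I-Z)x|\ge2-\rho\big(|1-\zeta|+|1+\zeta|\big)>0 .
$$
Thus $A+B\Phi_j$ is nonsingular on $\mathcal B_\rho$, and Proposition 2 applies. ∎

We turn to general two-block families, with real matrices of arbitrary dimensions:
$$
\mathcal P_\rho:=\{(A_0+\rho D\Delta E,\ B_0+\rho D\Delta F):\ \Delta=\operatorname{diag}(\Delta_1,\Delta_2),\ \|\Delta_i\|\le1\}.
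$$

**Theorem 3.** Suppose that $\mathcal P_1$ satisfies Assumption 2 and is stabilized by a gain $\Phi_*$ on $[T_1,T_2]$. Let $\nu\ge2$ be an integer and $0<\rho\le\cos\frac{\pi}{2\nu}$. On the same window, Problem 1 has:

(i) a solution of finite order for $\mathcal P_1$;

(ii) a solution of order at most $n_u(\nu+1)$ for $\mathcal P_\rho$;

(iii) a solution of order at most $\nu+2$ for $\mathcal P_\rho$, if $n_u=2$ and $\nu$ is even.

**Proof.** We construct the gains required by Proposition 2. Put $\alpha:=\pi/(2\nu)$.

*Step 1: change of variables.* For $Q\in\mathbb R^{n_u\times n_p}$, let
$$
U:=F-EA_0^{-1}B_0,\qquad M(Q):=(EA_0^{-1}+UQ)D .
$$
When $I-B_0Q$ is nonsingular, let $\Phi(Q):=Q(I-B_0Q)^{-1}A_0$. Then $A_0+B_0\Phi(Q)=(I-B_0Q)^{-1}A_0$ is nonsingular, and on $\mathcal P_\rho$
$$
\det(A+B\Phi(Q))=\det(A_0+B_0\Phi(Q))\,\det(I+\rho\Delta M(Q)). \tag{7}
$$
Ranks of differences are preserved, because
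$$
\Phi(Q)-\Phi(Q')=(I-QB_0)^{-1}(Q-Q')(I-B_0Q')^{-1}A_0 .
$$
Also, $\Phi(0)=0$ and $\Phi(Q_*)=\Phi_*$ for $Q_*:=\Phi_*(A_0+B_0\Phi_*)^{-1}$.

*Step 2: scalings.* We use the scaled norms of structured singular value theory (Packard and Doyle, 1993). For $r>0$ and vectors partitioned like the blocks, let $|z|_r^2:=|z_1|^2+r^2|z_2|^2$. Denote the inner product by $\langle\cdot,\cdot\rangle_r$ and the induced norm by $\|\cdot\|_r$. Note that $\|\Delta\|_r\le1$.

Let $M$ be $M(0)$ or $M(Q_*)$. No $w\ne0$ satisfies $|(Mw)_i|\ge|w_i|$ for both $i$. Otherwise some admissible $\Delta$ would map $Mw$ to $-w$, contradicting the hypotheses by (7) at radius one. Fact 1 therefore gives $r_0,r_1>0$ with
$$
\|M(0)\|_{r_0}<1,\qquad\|M(Q_*)\|_{r_1}<1 .
$$
After swapping the blocks if necessary, $r_0\le r_1$.

Let $P_r$ be the $r$-orthogonal projection whose kernel is the range of $U$. Then $P_rM(Q)$ does not depend on $Q$. By duality, $\|P_rM(0)\|_r<1$ if and only if
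$$
|M(0)^\top y|_{1/r}^2<|y|_{1/r}^2\qquad\text{for all nonzero }y\in\ker U^\top .
$$
This condition is affine in $r^{-2}$ and holds at $r_0$ and $r_1$, so it holds between them. By compactness, there is $\gamma<1$, independent of $\nu$, such that
$$
\|M(0)\|_{r_0}\le\gamma,\qquad\|M(Q_*)\|_{r_1}\le\gamma,\qquad\|P_rM(0)\|_r\le\gamma\quad(r_0\le r\le r_1). \tag{8}
$$

*Step 3: rank-one updates.* Let $U_1,U_2$ be the block rows of $U$. Choose a basis $\{u_i\}$ of $\mathbb R^{n_u}$ that diagonalizes both semidefinite forms $U_1^\top U_1$ and $U_2^\top U_2$. The subspaces
$$
\mathcal V_i:=\operatorname{span}\{(U_1u_i,0),(0,U_2u_i)\}
$$
are mutually $r$-orthogonal for every $r$, and their $r$-orthogonal complements do not depend on $r$.

Let $g_i:=Uu_i$. Set $c_i:=|U_2u_i|/|U_1u_i|$ if $\dim\mathcal V_i=2$, and $c_i:=1$ otherwise. Call an interval $[p,q]\subset[r_0,r_1]$ *$i$-short* if
$$
\arctan(c_iq)-\arctan(c_ip)\le\alpha .
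$$
For such an interval, put $t:=\sqrt{pq}$. Define $f_i$ by $f_i^\top z=\langle g_i,z\rangle_t/|g_i|_t^2$, with $f_i=0$ if $g_i=0$, and let $\Pi_i:=g_if_i^\top$.

Suppose that $\dim\mathcal V_i=2$ and $r\in[p,q]$. In $r$-orthonormal coordinates on $\mathcal V_i$, the vector $g_i$ and the functional $f_i^\top$ have directions $(1,c_ir)$ and $(1,c_it^2/r)$. Both $r$ and $t^2/r$ lie in $[p,q]$, so the angle between these directions is at most $\alpha$. The norm of $I-\Pi_i$ on $\mathcal V_i$ is the secant of this angle. If $\dim\mathcal V_i<2$, then $I-\Pi_i$ vanishes on $\mathcal V_i$.

Now assign an $i$-short interval to each $i$ in an index set $\mathcal I$. If all these intervals contain $r$, orthogonality gives
$$
\Big\|I-\sum_{i\in\mathcal I}\Pi_i\Big\|_r\le\sec\alpha. \tag{9}
$$
Write $Q=\sum_iu_iy_i^\top$ and call $y_i^\top$ its $i$th row. To *tune* this row to an $i$-short interval means to replace it by $-f_i^\top EA_0^{-1}$. Tuning the rows in $\mathcal I$ multiplies $M(Q)$ on the left by the matrix in (9). When all rows are tuned, this matrix annihilates the range of $U$, so it is unchanged by right multiplication by $P_r$.

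By (8) and (9), $\|M(Q)\|_r\le\gamma\sec\alpha$ for some $r$ in each of three cases:

1. some rows are tuned to intervals containing $r_0$, and the others are zero;
2. all rows are tuned, to intervals with a common point;
3. some rows are tuned to intervals containing $r_1$, and the others are those of $Q_*$.

*Step 4: counting.* For each $i$, split $[r_0,r_1]$ into $\nu$ consecutive $i$-short intervals, possibly degenerate. Starting from $Q=0$, tune each row to its first interval. As $r$ increases, retune the rows one at a time at the ends of their intervals. Finally, replace the rows one at a time by those of $Q_*$. This takes $n_u(\nu+1)$ steps, and every matrix visited falls under one of the three cases.

Now let $n_u=2$ and let $\nu$ be even. We claim that $[r_0,r_1]$ splits into $\nu$ consecutive intervals that are alternately 1-short and 2-short. After relabeling and rescaling the variable $r$, assume that $c_1=1/c$ and $c_2=c$ with $c\ge1$. Let $\tau:=\tan\alpha\le1$. A longest 1-short step from $r$, followed by a longest 2-short step, either reaches $r_1$ or ends at
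$$
\frac{(1-\tau^2/c^2)r+\tau(c+1/c)}{1-\tau^2c^2-\tau(c+1/c)r}\ \ge\ \frac{(1-\tau^2)r+2\tau}{1-\tau^2-2\tau r}=\tan(\arctan r+2\alpha),
$$
with both denominators positive. Since $\nu\alpha=\pi/2$, at most $\nu/2$ such pairs reach $r_1$. This proves the claim.

Tune rows 1 and 2 alternately to these intervals. Then replace row 1, and afterwards row 2, by those of $Q_*$. This takes $\nu+2$ steps, again within the three cases.

*Step 5: conclusion.* In both constructions, every matrix $Q$ visited satisfies $\rho\|M(Q)\|_r<1$ for some $r$. The first construction also achieves this at radius one if $\nu$ is chosen with $\cos\alpha>\gamma$.

It remains to make each $I-B_0Q$ nonsingular. Regard the tuned rows as free variables. No visited matrix contains both an initial zero row and a final row of $Q_*$. Each visited matrix therefore equals $0$ or $Q_*$ for some value of the variables, so its $\det(I-B_0Q)$ is a nonzero polynomial in them. A small perturbation makes all these determinants nonzero while preserving the strict norm bounds and the rank-one steps.

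By (7), the gains $\Phi(Q)$ satisfy the hypotheses of Proposition 2. This proves all three statements. ∎

Let $\theta_N$ be the supremum of all $\theta\le1$ with the following property: for every two-input family and window satisfying the hypotheses of Theorem 3, Problem 1 for $\mathcal P_\theta$ has a solution of order at most $N$.

**Corollary 1.** For $N\ge5$,
$$
\cos\frac{\pi}{2N-6}\le\theta_N\le\cos\frac{\pi}{2N+1}.
$$
In particular, $\theta_N=1-\dfrac{\pi^2}{8N^2}+O(N^{-3})$.

**Proof.** For the left inequality, apply Theorem 3(iii) with the even $\nu\in\{N-3,N-2\}$. For the right one, let $\cos\frac\pi{2N+1}<\theta\le1$, and choose $r<1$ with $\theta r>\cos\frac\pi{2N+1}$. By Fact 2, $\mathcal P_1=\mathcal B_r$ satisfies the hypotheses for some fixed $T_2$ and every $T_1\le T_2$. Theorem 1(i) excludes order at most $N$ for $\mathcal P_\theta=\mathcal B_{\theta r}$ when $T_1$ is small. ∎

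## 5. Numerical example

Table 1 lists the two thresholds for family (1).

*Table 1. Thresholds on $\rho$, rounded, for $T_2$ and $T_1/T_2$ small enough.*

| Order $N$ | Solvable below | Unsolvable above |
|---|---|---|
| 2 | 0.7071 | 0.8090 |
| 3 | 0.8660 | 0.9010 |
| 4 | 0.9239 | 0.9397 |
| 5 | 0.9511 | 0.9595 |
| 10 | 0.9877 | 0.9888 |

On such windows, the least order is three for $\rho=5/6$ and eight for $\rho=0.98$.

For $\rho=5/6$, the points $-1,\,0,\,11/10$ meet the requirements in the proof of Proposition 3, since $\frac56<\frac{11}{12}<\frac{5\sqrt{11}}{18}=\sin2\alpha$. They give the gains
$$
0,\qquad\operatorname{diag}(1,0),\qquad\operatorname{diag}(1,-21),\qquad-21I .
$$
In components, controller (6) reads
$$
u_1=(x_1-\xi_1)-22(x_1-\xi_3),\qquad u_2=-21(x_2-\xi_2),
$$
where $\xi_1,\xi_3$ filter $x_1$ and $\xi_2$ filters $x_2$. The nominal determinants $\det(I+\Phi_j)$ are $1,2,-40,400$. One therefore takes $\epsilon_1>0$ and $\epsilon_2,\epsilon_3<0$, choosing $|\epsilon_3|$, $|\epsilon_2|$, and $|\epsilon_1|$ sufficiently small in that order.

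## 6. Conclusion

One controller state per input is not enough for linear time-invariant sampled-data washout control with two independent uncertainty blocks. Given nonsingular state matrices and a stabilizing static gain, a controller still exists. With two inputs, however, retaining a fraction $1-\varepsilon$ of the radius takes $\pi/\sqrt{8\varepsilon}+O(1)$ states in the worst case over plants and windows. For polytopes, a controller may not exist at all.

Three questions remain open:

- the exact threshold for (1) between $\cos\frac{\pi}{2N}$ and $\cos\frac{\pi}{2N+1}$;
- the sharp growth of the order under periodic sampling, where we proved only that it diverges;
- the best decay rate at a given order, which our slow filters do not optimize.

## Appendix A

**Proof of Lemma 1.** Removing the unobservable part changes neither $x$ nor $u$. Fix a plant, and let $h_k\equiv h$ and $d=0$. Since $x_k\to0$ and $u_k\to0$, we have $K\xi_k\to0$ and $\xi_{k+1}-L\xi_k\to0$. Thus $KL^i\xi_k\to0$ for every $i$, and observability gives $\xi_k\to0$. Hence
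$$
\Psi:=\begin{bmatrix}I+\Gamma_h(A+BR)&\Gamma_hBK\\G&L\end{bmatrix}
$$
is Schur stable. The real monic polynomial $\chi(s)=\det((1+s)I-\Psi)$ has all its roots in $\operatorname{Re}s<0$, so its coefficients are positive.

For arbitrary $d$, the state converges to a point $(\bar x,\bar\xi)$ with
$$
\bar x=-A^{-1}d,\qquad G\bar x=(I-L)\bar\xi,\qquad R\bar x+K\bar\xi=0 .
$$
Since $\bar x$ is arbitrary, the range of $G$ lies in that of $I-L$. The block row $[-G\ \ I-L]$ of the nonsingular matrix $I-\Psi$ has full row rank, so $I-L$ is nonsingular. Eliminating $\bar\xi$ gives $C(0)=0$. ∎

**Proof of Lemma 2.** Scale the plane by $\rho$. In real coordinates, the ellipse becomes
$$
y^2\le(1-x^2)\sin^2\alpha .
$$
Write $\vartheta(p)=\mu-\beta$ and $\vartheta(q)=\mu+\beta$. The scaled disc with diameter $[\rho p,\rho q]$ is
$$
y^2\le(x-\rho p)(\rho q-x)=(1-x^2)\sin^2\beta-(x\cos\beta-\sin\mu)^2 .
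$$
Under the hypotheses of (b), $\beta<\alpha$ and $|x|<1$ on this disc, so it lies in the interior of the ellipse.

For (a), the ellipse contains the given disc and its mirror image in the real axis. By convexity, it contains the disc with diameter $[p,q]$. By shrinking this disc and passing to the limit, we may assume that $|\mu|+\beta<\pi/2$. Then $x=\sin\mu/\cos\beta$ lies in $(-1,1)$, and the scaled disc contains the point $(x,\sqrt{1-x^2}\sin\beta)$. This point lies in the ellipse only if $\beta\le\alpha$. ∎
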